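# Stein transport reaches the posterior: finite-particle guarantees on $\mathbb R^d$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stein transport (Nüsken, 2024) moves $N$ particles from a prior to a posterior in unit time, with a velocity obtained by kernel ridge regression on the particles themselves. Its consistency theorem concerns a single regression, gives no rate, and assumes that the particles already approximate the correct tempered distribution. We prove convergence of the interacting particle system itself. For a class of universal kernels that includes the Gaussian kernel, the particles follow the whole tempered path as $N\to\infty$ and the regularisation is removed. For the Matérn kernel of Sobolev order $s\ge d+4$ and smooth models with Gaussian-type tails, the residual of the Stein equation and the error in posterior expectations are $O(N^{-(s-1)/(2s+d)})$ up to logarithms. Neither log-concavity nor a source condition is required. For $d\ge3$ the Wasserstein-1 error has the optimal order $N^{-1/d}$. The rates persist under Euler discretisation with polynomially many steps.

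**Keywords:** Stein transport · Kernel ridge regression · Interacting particle systems

## 1 Introduction

Homotopy methods for Bayesian inference prescribe a curve $(\pi_t)_{t\in[0,1]}$ from the prior to the posterior and look for a velocity field that carries samples along it. In Stein transport [13], this field solves a Stein equation approximately. It is fitted by kernel ridge regression, with the current particles as design points.

The main guarantee for the method is [13, Theorem 2]. It considers design points whose empirical measures converge to a fixed density $\pi$. It states that the residual of the Stein equation is then small in $L^2(\pi)$ for some regularisation parameter $\lambda$ and all large $N$. For the algorithm, this hypothesis is available only at $t=0$. At later times the design points are the output of the earlier regressions, and their convergence is what one would like to prove. Quantitative rates and estimates of the posterior error are left open in [13, Remark 8], where source conditions are proposed as a possible route.

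We address both questions. Theorem 1 assumes convergence of the design only at $t=0$ and proves it at all later times. Theorem 2, the main result, makes the relation between accuracy, $\lambda$ and $N$ explicit for Matérn kernels. If $N\ge\lambda^{-(2s+d)/(2s-2)}$, then with high probability the residual along the actual trajectory is at most a constant times
$$\varepsilon=\lambda^{1/2}\big(\log(1/\lambda)\big)^{(d+2)/4}.$$
On the same event, the joint law of the particles is bounded by $e^{CN\varepsilon^2}\pi_t^{\otimes N}$. Posterior error bounds then follow from concentration inequalities for independent samples.

A direct stability estimate for the particle system loses a factor that is exponential in a power of $1/\lambda$. We work instead with the joint density of the particles, as Banerjee, Balasubramanian and Ghosal [2] did for Stein variational gradient descent (SVGD). Stein transport has no dissipation to absorb errors, so the regression has to be accurate on all configurations outside a set of exponentially small probability. On $\mathbb R^d$ these include configurations with depleted tails and with distant outliers. Most of the proof is concerned with these two effects.

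**Outline.** Section 2 recalls the method, and Section 3 states the convergence results. Section 4 presents the regression estimate behind the rates. Related work and limitations are discussed in Sections 5 and 6. The proofs are in the appendices.

## 2 The Stein equation and the particle system

We write $\mu(f)=\int f\,d\mu$ and $\langle x\rangle=(1+|x|^2)^{1/2}$. The $p$-Wasserstein distance is $W_p$, and $\|\mu-\nu\|_{\rm TV}=\sup_U|\mu(U)-\nu(U)|$.

Given a positive prior density $\pi_0$ on $\mathbb R^d$ and a negative log-likelihood $h$, set
$$\pi_t=\frac{e^{-th}\pi_0}{Z_t},\qquad \bar h_t=h-\pi_t(h),\qquad S_tv=\nabla\cdot v+v\cdot\nabla\log\pi_t .$$
Then $\pi_1$ is the posterior and $\partial_t\log\pi_t=-\bar h_t$. The continuity equation for $(\pi_t,v_t)$ is therefore the *Stein equation* $S_tv_t=\bar h_t$.

Let $k$ be a kernel with reproducing kernel Hilbert space $\mathcal H_k$, and let $\mathcal H=\mathcal H_k^d$, with norm $\|\cdot\|$. For a configuration $\mathbf x=(x^1,\dots,x^N)$ with empirical measure $\rho=\frac1N\sum_i\delta_{x^i}$, the fitted velocity and its residual are
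$$v_t[\mathbf x]=\operatorname*{argmin}_{v\in\mathcal H}\Big\{\rho\big((S_tv-h+\rho(h))^2\big)+\lambda\|v\|^2\Big\},\qquad r_t[\mathbf x]=\bar h_t-S_tv_t[\mathbf x].\tag{1}$$
*Stein transport* is the system
$$\frac{dX^i_t}{dt}=v_t[\mathbf X_t](X^i_t),\qquad i=1,\dots,N,\quad t\in[0,1].\tag{2}$$
Its Euler discretisation is Algorithm 1 of [13]. Along a solution, we write $\rho_t$, $v_t$ and $r_t$ for the empirical measure, velocity and residual.

The functional $v\mapsto S_tv(x)$ is represented in $\mathcal H$ by $\psi_x=k(\cdot,x)\nabla\log\pi_t(x)+\nabla_xk(\cdot,x)$. For a measure $\mu$, put
$$A_\mu=\lambda I+\mu(\psi\otimes\psi),\qquad \|z\|_\mu^2=\langle z,A_\mu z\rangle=\mu\big((S_tz)^2\big)+\lambda\|z\|^2 .$$
The normal equation for (1) reads
$$A_\rho\,v_t[\mathbf x]=\rho\big((h-\rho(h))\,\psi\big).\tag{3}$$

## 3 Convergence of the particle system

### 3.1 Consistency for universal kernels

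**Assumption 1.** The functions $\log\pi_0$ and $h$ are $C^2$. For some $p\ge1$ and $a,C>0$, the function $\Theta=1+|h|+|\nabla h|+|\nabla\log\pi_0|$ satisfies
$$\Theta\le C\langle x\rangle^{p/2},\qquad \pi_0(|x|^p)+\pi_0(e^{a\Theta})+\pi_1(e^{a\Theta})<\infty .$$

**Assumption 2 (Universality).** The space $\mathcal H_k$ embeds continuously in $C_b^2(\mathbb R^d)$, and its closure in $C_b^1(\mathbb R^d)$ contains $C_c^1(\mathbb R^d)$.

Assumption 2 holds for Gaussian and inverse multiquadric kernels, and for Matérn kernels of Sobolev order greater than $d/2+2$. Indeed, their spaces contain all band-limited Schwartz functions.

Let $\Phi_t$ be the flow on $\mathbb R^d$ generated by the fitted fields $v_t$, and set $\mu_t=(\Phi_t)_\#\pi_0$. This is the law of a fresh prior sample carried along by the particles' velocity.

**Theorem 1 (Consistency along the dynamics).** *Let Assumptions 1 and 2 hold. For every $\varepsilon>0$ there is $\lambda_0>0$ with the following property. Fix $\lambda\in(0,\lambda_0]$ and a sequence of initial configurations with $W_p(\rho_0,\pi_0)\to0$ as $N\to\infty$. Then, for all large $N$, the system (2) has a unique solution on $[0,1]$, and*
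$$\sup_{t\in[0,1]}\Big(\|r_t\|_{L^2(\mu_t)}+\|\mu_t-\pi_t\|_{\rm TV}+W_p(\rho_t,\mu_t)\Big)\le\varepsilon .$$

*Proof.* See Appendix A. ∎

At $t=0$ this is the conclusion of [13, Theorem 2]. At $t=1$ it says that the particles approximate the posterior.

**Remark 1 (The notion of universality).** Density of $\mathcal H_k$ in $L^2(\pi)$, which is the hypothesis in [13], does not suffice even at a fixed time. Take $d=1$, $\pi=\mathcal N(0,1)$ and $h(x)=(x-1)^2$. Let $k(x,y)=k_0(x,y)-k_0(x,0)k_0(0,y)$ with $k_0(x,y)=e^{-(x-y)^2}$. Then $\mathcal H_k=\{v\in\mathcal H_{k_0}:v(0)=0\}$ is dense in $L^2(\pi)$. Every $v\in\mathcal H_k$ has $\int_0^\infty Sv\,d\pi=-\pi(0)v(0)=0$, whereas $\int_0^\infty\bar h\,d\pi\neq0$. The residual is thus bounded away from zero.

### 3.2 Rates for Matérn kernels

**Assumption 3.** Let $s\ge d+4$ be an integer.

1. The kernel $k$ is a Matérn kernel of Sobolev order $s$ with fixed bandwidth. Thus $\mathcal H_k=H^s(\mathbb R^d)$, with inner product $\sum_{|\beta|\le s}c_\beta\int\partial^\beta f\,\partial^\beta g\,dx$ for constants $c_\beta>0$.
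2. The potentials $V_0=-\log\pi_0$ and $V_1=-\log\pi_1$ are $C^{s+1}$. For some $c,C>0$ and $i=0,1$,
$$x\cdot\nabla V_i(x)\ge c|x|^2-C,\qquad |\partial^\beta V_i(x)|\le C\langle x\rangle\quad(1\le|\beta|\le s+1).\tag{4}$$

With a Gaussian prior, condition (4) covers linear Gaussian observations, logistic regression, and posteriors that are finite Gaussian mixtures with a common covariance. The Stein equation need not have a solution in $\mathcal H$. For example, $|S_tv|\le C\langle x\rangle\|v\|$, while $\bar h_t$ may grow quadratically.

**Theorem 2 (Finite-particle rates).** *Let Assumption 3 hold. There are $C,\lambda_0>0$, depending only on $d,k,\pi_0,h$, with the following property. Let*
$$0<\lambda\le\lambda_0,\qquad N\ge\lambda^{-\frac{2s+d}{2s-2}},\qquad \varepsilon=\lambda^{1/2}\big(\log(1/\lambda)\big)^{(d+2)/4},\tag{5}$$
*and let $X_0^1,\dots,X_0^N$ be independent samples from $\pi_0$. Then there is an event $E$, invariant under relabelling of the particles and with $\mathbb P(E)\ge1-e^{-N\varepsilon^2/2}$, on which (2) has a unique solution on $[0,1]$ and*
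$$\sup_{t\in[0,1]}\Big(\|S_tv_t-\bar h_t\|_{L^2(\pi_t)}+|\rho_t(h)-\pi_t(h)|\Big)\le C\varepsilon .\tag{6}$$
*Moreover, for all $t\in[0,1]$ and all Borel sets $U\subset(\mathbb R^d)^N$,*
$$\mathbb P\big(E\cap\{\mathbf X_t\in U\}\big)\le e^{CN\varepsilon^2}\,\pi_t^{\otimes N}(U).\tag{7}$$
*For every sufficiently large fixed $\kappa$, the same conclusions hold at the grid times of the Euler scheme with $\lceil N^\kappa\rceil$ equal steps. In that case $\lambda_0$ also depends on $\kappa$.*

*Proof.* See Appendix C. ∎

Condition (5) implies $N\varepsilon^2\ge N^{(d+2)/(2s+d)}$, so the failure probability decays faster than any power of $N$. Since $\log Z_1=-\int_0^1\pi_t(h)\,dt$, the bound (6) also shows that $-\int_0^1\rho_t(h)\,dt$ estimates the log-evidence to within $C\varepsilon$.

**Corollary 1 (Posterior error).** *In Theorem 2, let $N$ be large and choose $\lambda=N^{-(2s-2)/(2s+d)}$, so that*
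$$\varepsilon\asymp N^{-\frac{s-1}{2s+d}}(\log N)^{\frac{d+2}{4}} .$$

1. *For each 1-Lipschitz $f$, we have $|\rho_1(f)-\pi_1(f)|\le C\varepsilon$ with probability at least $1-2e^{-N\varepsilon^2/2}$.*
2. *Let $w_N$ be the expected $W_1$-distance between $\pi_1$ and the empirical measure of $N$ independent posterior samples. With probability at least $1-2e^{-N\varepsilon^2/2}$,*
$$W_1(\rho_1,\pi_1)\le w_N+C\varepsilon .$$
*For $d\ge3$, the right-hand side is $(1+o(1))w_N\asymp N^{-1/d}$, and no measure supported on $N$ points achieves a better order.*
3. *For $1\le j\le N$, we have $\|\mathrm{Law}(X_1^1,\dots,X_1^j)-\pi_1^{\otimes j}\|_{\rm TV}\le C\sqrt j\,\varepsilon$, with any convention for $\mathbf X_1$ when the solution ceases to exist.*

*Proof.* See Appendix C. ∎

**Remark 2.** The exponent $(s-1)/(2s+d)$ tends to $1/2$ as $s\to\infty$. It cannot exceed $1/2$ in part 1, because for $h=0$ the particles stay at their independent initial positions.

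## 4 From independent samples to interacting particles

Let $\Pi_t=\pi_t^{\otimes N}$, and let $\mathbf b_t(\mathbf x)=(v_t[\mathbf x](x^i))_{i\le N}$ be the drift of (2). Along a trajectory, the logarithm of the joint density relative to $\Pi_t$ changes at the rate
$$\Gamma_t=-\partial_t\log\Pi_t-\mathbf b_t\cdot\nabla\log\Pi_t-\nabla\cdot\mathbf b_t .$$
The variable $x^i$ enters $v_t[\mathbf x](x^i)$ both as an evaluation point and as a design point. Separating the two contributions to the divergence gives
$$\Gamma_t(\mathbf x)=N\rho(r_t[\mathbf x])-J_t(\mathbf x),\qquad J_t(\mathbf x)=\sum_{i=1}^N\sum_{l=1}^d\big(\partial_{x^i_l}v_t[\mathbf x]\big)_l(x^i).\tag{8}$$
The following estimate concerns a single regression with independent design points.

**Proposition 1 (Regression with exponential confidence).** *Let Assumption 3 hold. There are $C_*,\lambda_0>0$ with the following property. Assume (5), put $L=\sqrt{\log(1/\lambda)}$, and let $t\in[0,1]$ and $\delta\in[\varepsilon^2,L\varepsilon^2]$. Then there is a permutation-invariant Borel set $\mathcal G_t(\delta)$ with $\Pi_t(\mathcal G_t(\delta)^c)\le6e^{-N\delta}$, on which*
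$$\max_i|x^i|\le N,\qquad \|r_t[\mathbf x]\|^2_{L^2(\pi_t)}+\rho(\bar h_t)^2\le C_*\delta,\qquad |\Gamma_t(\mathbf x)|\le C_*N\delta .$$

*Proof.* See Appendix B. ∎

The same quantity $N\delta$ appears in the failure probability and in the bound on $\Gamma_t$. While the particles remain in $\mathcal G_t(\delta)$, their relative log-density grows at rate at most $C_*N\delta$. While that log-density is well below $N\delta$, they are unlikely to leave $\mathcal G_t(\delta)$. The choice $\delta_t=e^{C_*t}\varepsilon^2$ closes this argument.

**Remark 3 (SVGD adjustment).** A continuous-time analogue of the adjusted scheme in [13] adds the SVGD velocity $\alpha\rho(\psi)$ to $v_t[\mathbf x]$ in (2). This changes $\Gamma_t$ by
$$-\alpha N\|\rho(\psi)\|^2-\frac\alpha N\sum_{i,l}(\partial_l\psi_{x^i})_l(x^i)\le C\alpha\,\rho(\langle x\rangle).$$
On $\mathcal G_t(\delta)$ we have $\rho(\langle x\rangle)\le CL$ by (T1) in Appendix B. The proof of Theorem 2 uses only the upper bound on $\Gamma_t$. The theorem therefore also holds for this system, for any $\alpha\in[0,N\lambda]$.

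## 5 Other perspectives and related work

**Regression with Stein kernels.** Rates on bounded domains and compact manifolds are given in [14, 3]. The closest work after [13] is that of Chazal, Wang, Nüsken and Korba [6], who study a conditional variant of Stein transport for generative modelling. For a fixed time and independent training data, they bound the expected excess squared risk. Under a source condition of order $r<1/2$ their bound is $O(N^{-r})$. It does not cover design points produced by the flow, or the error of the final samples. Related unit-time particle systems were proposed in [12, 17]. We are not aware of an earlier posterior error bound for (2).

**Joint densities.** Comparing a joint law with a time-dependent reference law is the idea of Yau's relative entropy method [18]. For SVGD, the comparison with the product of the target is due to [2]. It was extended to regularised SVGD in [11], where a self-interaction term containing an empirical resolvent is also estimated. Those results use entropy dissipation to control averages over long times. The identity that expresses a log-density ratio as an integrated residual, used in Appendix A, is familiar from escorted free energy calculations [16].

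**Tools.** The relation between leverage scores and the design density is studied in [15, 7]. Lemma 5 adds a bound at the edge of the sampled region that exploits the steepness of the tails. The weighted energy estimate in Lemma 7 follows the method of Agmon [1].

## 6 Conclusion, limitations and outlook

Stein transport converges to the posterior without resampling, reweighting or fresh samples. With Matérn kernels it does so at a polynomial rate, under conditions that can be checked directly on the prior and the likelihood.

The constants depend on the dimension and the model, and we have not tracked this dependence or optimised the number of Euler steps. For fixed $s$ we do not reach the exponent $1/2$ for individual expectations, and we do not know whether this loss is necessary. For the Gaussian kernel we prove consistency only. Adaptive bandwidths are not covered.

## Appendix A. Proof of Theorem 1

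We begin with a standard construction, which is also used in Appendix B.

**Lemma 1.** *Let $j,M\ge1$, and let $g\in C^j$ be supported in $[-M,M]^d$ with $\int g=0$. Then $g=\nabla\cdot F$ for a field $F$ supported in the same cube, with $\|F\|_{C^j}\le C(d,j,M)\|g\|_{C^j}$.*

*Proof.* Take $\varphi\in C_c^\infty(-1,1)$ with $\int\varphi=1$. Put $g_0=g$ and
$$g_l(x)=\varphi(x_1)\cdots\varphi(x_l)\int g(y_1,\dots,y_l,x_{l+1},\dots,x_d)\,dy_1\cdots dy_l .$$
Then $g_d=0$, and $g_{l-1}-g_l$ has integral zero in $x_l$. Let $F_l$ be its primitive in $x_l$, started at $-\infty$. ∎

In the rest of this appendix, Assumptions 1 and 2 hold and $C$ depends only on the model. Since $e^{-th}\le1+e^{-h}$ and $\inf_tZ_t>0$, we have $\pi_t\le C(\pi_0+\pi_1)$. In particular $\sup_t\pi_t(e^{a\Theta})<\infty$.

**Lemma 2.** *For $\gamma\in(0,1/2)$ there are $R<\infty$, a set $U$ with $\sup_t\pi_t(U)\le\gamma^8$, and fields $u_t\in\mathcal H$ with $\|u_t\|\le R$, such that $\eta_t=\bar h_t-S_tu_t$ satisfies $|\eta_t|\le C\Theta\,(\gamma+1_U)$ for all $t\in[0,1]$.*

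*Proof.* Let $U$ be the complement of a large ball. Take $\chi\in C_c^\infty$ with $0\le\chi\le1$ and $\chi=1$ on that ball. Fix $t$ and put $c_t=\pi_t(\chi\bar h_t)/\pi_t(\chi)$. By Cauchy–Schwarz, $|c_t|\le C\gamma$.

Apply Lemma 1 to $\chi(\bar h_t-c_t)\pi_t$ and divide the resulting field by $\pi_t$. This gives $\tilde u\in C_c^1$ with $S_t\tilde u=\chi(\bar h_t-c_t)$. By Assumption 2 there is $u\in\mathcal H$ with $\|u-\tilde u\|_{C^1}\le\gamma$, and this $u$ satisfies the required bound at time $t$.

Replacing $t$ by $t'$ changes $\bar h_t-S_tu$ by at most $C|t-t'|(1+\|u\|_\infty)\Theta$. The same $u$ therefore works in a neighbourhood of $t$. By compactness, finitely many fields suffice. ∎

**Lemma 3.** *Let $\mu$ be a positive probability density with $\|\log(\mu/\pi_t)\|_{L^2(\mu)}\le I\le1$. Then, for every Borel set $U$,*
$$\|\mu-\pi_t\|_{\rm TV}\le I,\qquad \mu(\Theta^21_U)\le CI^2+C\pi_t(U)^{1/4},\qquad|\mu(\bar h_t)|\le CI\log(e/I).$$

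*Proof.* Write $\ell=\log(\mu/\pi_t)$. Then $\|\mu-\pi_t\|_{\rm TV}=\mu((1-e^{-\ell})_+)\le\mu(|\ell|)\le I$.

Splitting according to whether $\ell>a\Theta/2$ gives
$$\mu(\Theta^21_U)\le4a^{-2}\mu(\ell^2)+\pi_t(\Theta^2e^{a\Theta/2}1_U).$$
The second claim follows from $\Theta^2e^{a\Theta/2}\le Ce^{3a\Theta/4}$ and Hölder's inequality.

Finally, take $U=\{\Theta>M\}$. The first two claims give $|\mu(h)-\pi_t(h)|\le2MI+CI^2+Ce^{-aM/4}$. Choose $M=4a^{-1}\log(e/I)$. ∎

*Proof of Theorem 1.* By (3) and Assumption 2, the drift of (2) is locally Lipschitz, so there is a unique maximal solution. As long as it exists, $\Phi_t$ is a $C^1$ diffeomorphism and $\rho_t=(\Phi_t)_\#\rho_0$. Liouville's formula gives
$$\log\frac{\mu_t}{\pi_t}(\Phi_tx)=\int_0^tr_\sigma(\Phi_\sigma x)\,d\sigma .$$
By Minkowski's inequality,
$$\|\log(\mu_t/\pi_t)\|_{L^2(\mu_t)}\le I_t:=\int_0^t\|r_\sigma\|_{L^2(\mu_\sigma)}\,d\sigma .$$
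Lemma 3 provides a constant $M_0$ such that $\mu_t(\Theta^2)\le M_0$ whenever $I_t\le1$.

Fix a small $\gamma$, take $R$ and $\eta_t$ from Lemma 2, and let $\lambda\le\lambda_0:=\gamma^2/(1+R)^2$. Let $T\le1$ be the supremum of the times up to which the solution exists with $I_t\le1$ and $\rho_t(\Theta^2)\le M_0+1$. For large $N$ we have $T>0$.

Comparison with $v=0$ in (1) gives $\lambda\|v_t\|^2\le M_0+1$ before time $T$. The solution therefore extends to $[0,T]$. On this interval the Lipschitz constant of $\Phi_t$ and $\sup_x|\Phi_tx-x|$ are bounded by a constant $C_\lambda$ that does not depend on $N$. Hence
$$W_p(\rho_t,\mu_t)\le C_\lambda W_p(\rho_0,\pi_0)\to0 .$$
For $F\in\{r_t^2,\eta_t^2,h,\Theta^2\}$, the functions $F\circ\Phi_t$ are locally Lipschitz and bounded by a multiple of $\langle x\rangle^p$, uniformly in $t\le T$ and $N$. Convergence of $\rho_0$ in $W_p$ implies uniform integrability of $|x|^p$. Truncating to a ball therefore shows that
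$$\sup_{t\le T}|\rho_t(F)-\mu_t(F)|\to0\qquad(N\to\infty).\tag{9}$$

Next, compare $v_t$ with $u_t$ in (1). Since $h-\rho_t(h)=\bar h_t-\rho_t(\bar h_t)$,
$$\|r_t\|_{L^2(\rho_t)}\le\|\eta_t\|_{L^2(\rho_t)}+2|\rho_t(\bar h_t)|+\sqrt\lambda R .$$
By (9) and Lemmas 2 and 3, for large $N$ and all $t\le T$,
$$\|r_t\|_{L^2(\mu_t)}\le C\gamma+CI_t\log(e/I_t).\tag{10}$$
Here $C$ does not depend on $\gamma$ or $\lambda$. Thus $y=I+\gamma$ satisfies $y'\le Cy\log(2e/y)$ with $y_0=\gamma$. Integration gives $I_t\le2e\gamma^{c}$, where $c=e^{-C}$.

For small $\gamma$ we conclude that $I_T<1$. By (9), also $\rho_T(\Theta^2)<M_0+1$ for large $N$. Hence $T=1$. The theorem follows from (10) and Lemma 3 on taking $\gamma$ small enough. ∎

## Appendix B. Proof of Proposition 1

Fix $t$ and drop it from the notation. The constants $c,C$ do not depend on $t,\lambda,N,\delta$, and $\lambda_0$ is decreased as needed. With $\ell_0=\lambda^{1/(2s-2)}$, the hypotheses read
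$$\lambda L^{d+2}\le\delta\le\lambda L^{d+3},\qquad N\lambda\ge\ell_0^{-d-2}.\tag{11}$$
As $\lambda\to0$, the quantity $\ell_0^{-1}$ grows faster than any power of $L$.

Up to a bounded constant, $V=-\log\pi$ is a convex combination of $V_0$ and $V_1$. It therefore satisfies (4), and $c|x|^2-C\le V\le C\langle x\rangle^2$. Similarly $|\bar h|\le C\langle x\rangle^2$, and $|\partial^\beta h|\le C\langle x\rangle$ for $1\le|\beta|\le s+1$. Since $s>d/2+3$, the space $H^s$ embeds in $C_b^3$. Integration by parts gives $\pi(Sz)=0$ for $z\in\mathcal H$.

We use two regions,
$$D=\{\pi\ge\lambda L^{-2}\}\subset B=\{|x|\le C_1L\}.$$
For a small fixed $a>0$, we choose $C_1$ so large that this inclusion and the first of the following bounds hold:
$$\pi\big(e^{a\langle x\rangle^2}1_{B^c}\big)\le\lambda,\qquad\pi(D^c)\le C\delta,\qquad\sup_{D^c}\langle x\rangle^2\pi\le C\lambda .\tag{12}$$
The second bound follows from $\pi(D^c)\le\lambda L^{-2}|B|+\lambda$. For the third, note that on $D^c$ we have $V>L^2+2\log L$ and $\langle x\rangle^2\pi\le CVe^{-V}$.

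### B.1 A solution of the Stein equation with linear growth

**Lemma 4.** *There is $u\in C^s(\mathbb R^d;\mathbb R^d)$ with $Su=\bar h$ and $|\partial^\beta u|\le C\langle x\rangle$ for $|\beta|\le s$.*

*Proof.* Choose $R_0\ge1$ such that $x\cdot\nabla V\ge c|x|^2$ for $|x|\ge R_0$. For such $x$, define
$$\Delta(\sigma,x)=V(\sigma x)-V(x),\qquad q(x)=-\int_1^\infty\bar h(\sigma x)\,e^{-\Delta(\sigma,x)}\sigma^{d-1}\,d\sigma .$$
Integrating in $\sigma$ and using (4), we find
$$\Delta\ge c(\sigma-1)|x|^2,\qquad|\partial_x^\beta\Delta|\le C\sigma^{s+1}(\sigma-1)|x|^2\quad(1\le|\beta|\le s).$$
Consequently, for $|\beta|\le s$,
$$|\partial^\beta q|\le C|x|^2\int_1^\infty\sigma^C\big(1+(\sigma-1)|x|^2\big)^se^{-c(\sigma-1)|x|^2}\,d\sigma\le C .$$
The field $F(x)=\pi(x)q(x)x$ satisfies
$$\nabla\cdot F=-\int_1^\infty\partial_\sigma\big[\sigma^d(\bar h\pi)(\sigma x)\big]\,d\sigma=\bar h\pi\qquad(|x|>R_0).$$
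Let $\chi_0\in C_c^\infty$ equal one near $\{|x|\le R_0\}$. Then $\bar h\pi-\nabla\cdot((1-\chi_0)F)$ has fixed compact support, bounded $C^s$ norm and integral zero. By Lemma 1 it equals $\nabla\cdot F_0$. Take $u=(F_0+(1-\chi_0)F)/\pi$. ∎

### B.2 Leverage scores

Define
$$\tau(x)=\sup_{\|z\|_\pi\le1}|Sz(x)|^2,\qquad\tau'(x)=\sup_{\|z\|_\pi\le1}|\nabla Sz(x)|^2 .$$
Then $\|A_\pi^{-1/2}\psi_x\|^2=\tau(x)$ and $\|A_\pi^{-1/2}\partial_l\psi_x\|^2\le\tau'(x)$.

**Lemma 5.** *The following bounds hold.*

1. *On $\mathbb R^d$, we have $\tau+\tau'\le C\langle x\rangle^2/\lambda$.*
2. *On $D$, we have $\tau+\ell_0^2\tau'\le C\ell_0^{-d}/\pi$.*
3. *The supremum $\tau_*=\sup_D\tau$ is at most $\lambda^{-1}L^{-d-7/2}$. In particular, $\tau_*\delta\le L^{-1/2}$.*

*Proof.* Part 1 follows from the Sobolev embedding and $\lambda\|z\|^2\le\|z\|_\pi^2$.

Let $0<\ell\le1$, and let $B'\subset B(x,\ell)$ be a ball of radius $\theta\ell$. For $f\in H^{s-1}(B(x,\ell))$,
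$$f(x)^2+\ell^2|\nabla f(x)|^2\le C_\theta\Big(\ell^{-d}\int_{B'}f^2+\ell^{2s-2-d}\int_{B(x,\ell)}|\nabla^{s-1}f|^2\Big).$$
To see this, rescale to $\ell=1$. The Bramble–Hilbert lemma [5, Chapter 4] and the Sobolev embedding give a polynomial of degree at most $s-2$ whose $C^1$-distance from $f$ is at most $C\|\nabla^{s-1}f\|_{L^2}$. On such polynomials, the $L^2(B')$ norm controls the $C^1$ norm.

For $f=Sz$, the last integral is at most $C\langle x\rangle^2\|z\|^2$. Therefore
$$\tau(x)+\ell^2\tau'(x)\le C_\theta\Big(\frac{\ell^{-d}}{\inf_{B'}\pi}+\frac{\ell^{2s-2-d}\langle x\rangle^2}{\lambda}\Big).\tag{13}$$
For part 2, take $\ell=\ell_0$ and $B'=B(x,\ell_0)$. On this ball $\pi\ge c\pi(x)$, because $|\nabla V|\le CL$ and $L\ell_0\le1$. Moreover $\langle x\rangle^2\le C/\pi(x)$.

For part 3, let $x\in D$ and take $\ell=L^{-1}(\log L)^2$. Since $2s-2-d\ge d+6$, the second term in (13) is at most $C\lambda^{-1}L^{-d-4}(\log L)^{2d+12}$. To treat the first term, fix a small $c_1>0$ and distinguish two cases.

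If $|x|\le c_1L$, then $\pi\ge\lambda^{1/2}$ on $B(x,1)$.

If $|x|>c_1L$, put $x'=x-\ell x/(2|x|)$. By (4), $V$ increases at rate at least $cL$ along the segment from $x'$ to $x$, while $|\nabla V|\le CL$ on $B(x,1)$. For a small fixed $\theta$, it follows that $V\le V(x)-c(\log L)^2$ on $B'=B(x',\theta\ell)$.

In both cases we have a ball with $\inf_{B'}\pi\ge\lambda L^{-2}e^{c(\log L)^2}$. For small $\lambda$, the first term in (13) is then at most $\lambda^{-1}L^{-d-4}$, and part 3 follows. ∎

### B.3 Typical configurations

We use Talagrand's inequality ([4], [10, Section 3.3]) in the following form. Let $Y_1,\dots,Y_N$ be independent copies of a random element $Y$ of a separable Hilbert space. Suppose that $\|Y\|\le b$, and that $\mathbb E\langle g,Y\rangle^2\le\varsigma^2$ for all unit vectors $g$. Then, with probability at least $1-e^{-N\delta}$,
$$\Big\|\frac1N\sum_iY_i-\mathbb EY\Big\|\le C\Big(\sqrt{\mathbb E\|Y\|^2/N}+\varsigma\sqrt\delta+b\delta\Big).\tag{14}$$

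**Lemma 6.** *Outside a set of $\Pi$-probability at most $6e^{-N\delta}$, the following hold:*

- *(T1) $\rho(\langle x\rangle^21_{B^c})\le C\delta$;*
- *(T2) $\rho(D^c)+\lambda L^{-2}\rho(1_D/\pi)\le C\delta$;*
- *(T3) $m:=\rho(\bar h)$ satisfies $|m|\le C\sqrt\delta$;*
- *(T4) $\|z\|_\pi\le C\|z\|_\rho$ for all $z\in\mathcal H$;*
- *(T5) $|\rho(Sz)|\le C\sqrt\delta\,\|z\|_\rho$ for all $z\in\mathcal H$.*

*Proof.* By Markov's inequality, $\rho(g)\le\log\pi(e^g)+\delta$ except with probability $e^{-N\delta}$. With $g=a\langle x\rangle^21_{B^c}$, this and (12) give (T1). With $g=\min\{1,\lambda L^{-2}/\pi\}$ we obtain (T2), because
$$\log\pi(e^g)\le2\pi(g)\le2(\lambda L^{-2}|B|+\lambda)\le C\delta .$$
The function $\bar h$ is centred and sub-exponential under $\pi$. Bernstein's inequality gives (T3) except with probability $2e^{-N\delta}$.

Put $\xi_x=A_\pi^{-1/2}\psi_x1_D(x)$. Then $\|\xi\|^2\le\tau_*$ and $\pi(\xi\otimes\xi)\le I$. By Lemma 5 and (11),
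$$\pi(\|\xi\|^2)\le C\ell_0^{-d}L^d\le N\delta .$$
For a Hilbert–Schmidt operator $M$, we also have $\pi(\langle\xi,M\xi\rangle^2)\le\tau_*\pi(\|M\xi\|^2)\le\tau_*\|M\|_{\rm HS}^2$. Apply (14) to $\xi$ and to $\xi\otimes\xi$, and recall that $\tau_*\delta\le L^{-1/2}$. Except with probability $2e^{-N\delta}$,
$$\|(\rho-\pi)(\xi)\|\le C\sqrt\delta,\qquad\|(\rho-\pi)(\xi\otimes\xi)\|_{\rm HS}\le C\sqrt{\tau_*\delta}\le\tfrac12 .\tag{15}$$

Let $f=Sz$, so that $f1_D=\langle A_\pi^{1/2}z,\xi\rangle$. The last bound in (12) gives $\pi(f^21_{D^c})\le C\lambda\|z\|^2$. The second bound in (15) gives $\pi(f^21_D)\le\rho(f^2)+\frac12\|z\|_\pi^2$. Together they imply (T4).

Since $\pi(f)=0$, the first bound in (15) and Cauchy–Schwarz yield
$$|\rho(f)|\le C\sqrt\delta\,\|z\|_\pi+\rho(D^c)^{1/2}\|z\|_\rho+\pi(D^c)^{1/2}\|z\|_\pi .$$
With (12), (T2) and (T4), this proves (T5). ∎

We define $\mathcal G_t(\delta)$ as the set of configurations satisfying (T1)–(T5).

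### B.4 The effect of outliers

A configuration in $\mathcal G_t(\delta)$ may contain particles at distance of order $\sqrt{N\delta}$, where $h$ is large. The next lemma separates their contribution from the rest of the residual.

Set $w=A_\rho^{-1}\rho(\psi)$. On $\mathcal G_t(\delta)$, the identity $\|w\|_\rho^2=\rho(Sw)$ and (T5) give
$$\|w\|_\rho\le C\sqrt\delta .\tag{16}$$

**Lemma 7.** *For $\mathbf x\in\mathcal G_t(\delta)$, the residual can be written as $r=\eta-Sz$, where $z\in\mathcal H$ and*
$$|\eta|+|\nabla\eta|\le C\langle x\rangle^21_{B^c},\qquad\|z\|_\rho\le C\sqrt\delta .$$

*Proof.* For $j\in\mathbb Z^d$, let $Q_j=j+[0,1)^d$, and let $Q_j^*$ be the concentric cube of side 3. Call $Q_j$ *heavy* if it meets $B$ or if $\rho(Q_j)>\lambda$. By (T1) and (11),
$$\lambda\sum_{Q_j\text{ heavy}}\langle j\rangle^2\le C\lambda L^{d+2}+C\rho(\langle x\rangle^21_{B^c})\le C\delta .\tag{17}$$
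Let $\nu$ be the restriction of $\rho$ to the remaining cubes. Then $\nu(Q_j)\le\lambda$ for every $j$.

*Step 1: local bounds for the regression on $\nu$.* Put $v^\nu=A_\nu^{-1}\nu(\bar h\psi)$ and $y=v^\nu-u$, with $u$ from Lemma 4. Since $Su=\bar h$,
$$\nu(Sy\;S\zeta)+\lambda\langle v^\nu,\zeta\rangle=0\qquad\text{for all }\zeta\in\mathcal H.\tag{18}$$
Fix $j$. For $\gamma\in(0,1]$, define
$$\omega(x)=e^{-\gamma\langle x-j\rangle},\qquad[g]^2=\sum_{|\beta|\le s}c_\beta\int\omega\,|\partial^\beta g|^2\,dx .$$
Both $[u]$ and $[y]$ are finite, and $\omega y\in\mathcal H$. We have $|\partial^\beta\omega|\le C\gamma\omega$ for $1\le|\beta|\le s$. Inserting $v^\nu=y+u$ and using the Leibniz rule, we obtain
$$\langle v^\nu,\omega y\rangle\ge(1-C\gamma)[y]^2-C[u][y].$$
The Sobolev embedding on each cube gives $\nu(\omega|y|^2)\le\lambda\sum_i\sup_{Q_i}\omega|y|^2\le C\lambda[y]^2$. Since $S(\omega y)=\omega Sy+\nabla\omega\cdot y$, it follows that
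$$\nu\big(Sy\;S(\omega y)\big)\ge\tfrac12\nu\big(\omega(Sy)^2\big)-C\gamma^2\lambda[y]^2 .$$
The constants in these inequalities do not depend on $\gamma$. Now fix $\gamma$ small and take $\zeta=\omega y$ in (18). This gives
$$\nu\big(\omega(Sy)^2\big)+\lambda[y]^2\le C\lambda[u]^2\le C\lambda\langle j\rangle^2 .$$
Hence, for every $j\in\mathbb Z^d$,
$$\nu\big((Sy)^21_{Q_j^*}\big)+\lambda\|y\|^2_{H^s(Q_j^*)}\le C\lambda\langle j\rangle^2 .\tag{19}$$
In particular $|\partial^\beta y|\le C\langle x\rangle$ for $|\beta|\le2$.

*Step 2: a comparison field.* Let $\chi$ be smooth, equal to one near every closed heavy cube, and supported in the union of the corresponding $Q_j^*$. By mollifying an indicator function, we can choose $\chi$ with derivatives up to order $s$ bounded by $C$. Define
$$\tilde u=v^\nu-\chi y=u+(1-\chi)y\in\mathcal H,\qquad\eta=\bar h-S\tilde u=-S\big((1-\chi)y\big).$$
The function $\eta$ vanishes near the heavy cubes, which cover $B$. By Step 1, it satisfies the asserted bound. From $S(\chi y)=\chi Sy+\nabla\chi\cdot y$, (19) and (17), we also get
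$$\|\chi y\|_\nu^2\le C\lambda\sum_{Q_j\text{ heavy}}\langle j\rangle^2\le C\delta .$$

*Step 3: comparison with the fitted field.* Let $z=v-\tilde u$, so that $r=\eta-Sz$, and put $z^\circ=z+mw$. By (3), $A_\rho(v+mw)=\rho(\bar h\psi)$. Since $\eta$ vanishes on the heavy cubes,
$$A_\rho z^\circ=\rho(\eta\psi)-\lambda\tilde u=\nu(\eta\psi)-\lambda\tilde u=A_\nu(v^\nu-\tilde u)=A_\nu(\chi y).$$
As $\nu\le\rho$, we conclude that
$$\|z^\circ\|_\rho^2\le\|z^\circ\|_\nu\|\chi y\|_\nu\le C\sqrt\delta\,\|z^\circ\|_\rho .$$
The bound on $z$ follows from (T3) and (16). ∎

### B.5 Completion of the proof

*Proof of Proposition 1.* Let $\mathbf x\in\mathcal G_t(\delta)$. By (T1), every particle outside $B$ satisfies $\langle x^i\rangle\le C\sqrt{N\delta}$. Hence $\max_i|x^i|\le N$. Lemmas 6 and 7, together with (12), give
$$\|r\|_{L^2(\pi)}\le\|\eta\|_{L^2(\pi)}+\|z\|_\pi\le C\sqrt\delta,\qquad|\rho(r)|\le\rho(|\eta|)+|\rho(Sz)|\le C\delta .$$
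In view of (T3) and (8), it remains to prove $|J|\le N\delta$.

Put $\tilde r=h-\rho(h)-Sv=\eta-Sz-m$. Equation (3) states that $\lambda v=\rho(\tilde r\psi)$. Differentiating it with respect to $x^i_l$ gives
$$N\,\partial_{x^i_l}v=A_\rho^{-1}\Big(\tilde r(x^i)\,\partial_l\psi_{x^i}+\partial_l\tilde r(x^i)\,\psi_{x^i}\Big)-\partial_lh(x^i)\,w ,$$
where $\partial_l\tilde r$ is the spatial derivative with the configuration held fixed. By (T4) and (16),
$$\|A_\rho^{-1}g\|\le\lambda^{-1/2}\|A_\rho^{-1/2}g\|\le C\lambda^{-1/2}\|A_\pi^{-1/2}g\|,\qquad\|w\|\le C\sqrt{\delta/\lambda}.$$
Point evaluations are uniformly bounded on $\mathcal H$, so
$$|J|\le C\lambda^{-1/2}\rho\Big(|\tilde r|\sqrt{\tau'}+|\nabla\tilde r|\sqrt\tau+\sqrt\delta\,\langle x\rangle\Big).$$
Since $\|z\|_\pi+|m|\le C\sqrt\delta$, we have
$$|\tilde r|\le|\eta|+C\sqrt\delta\,(1+\sqrt\tau),\qquad|\nabla\tilde r|\le|\nabla\eta|+C\sqrt{\delta\tau'} .$$
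Applying part 1 of Lemma 5 to the terms containing $\eta$, we obtain
$$|J|\le C\lambda^{-1}\rho(\langle x\rangle^31_{B^c})+C\sqrt{\delta/\lambda}\;\rho\Big(\sqrt{\tau\tau'}+\sqrt{\tau'}+\langle x\rangle\Big).$$

The first term is at most $C(\delta/\lambda)\sqrt{N\delta}$. By Lemma 5, the integrand in the second term is at most $C\ell_0^{-d-1}/\pi$ on $D$, and at most $C\langle x\rangle^2/\lambda$ on $D^c$. Conditions (T1) and (T2) give
$$\rho(1_D/\pi)\le CL^2\delta/\lambda,\qquad\rho(\langle x\rangle^21_{D^c})\le CL^2\delta .$$
Since $\delta/\lambda\le L^{d+3}$, we arrive at
$$|J|\le L^C\big(\sqrt{N\delta}+\ell_0^{-d-1}\big).$$
By (11), $N\delta\ge\ell_0^{-d-2}$. The right-hand side is therefore at most $N\delta$ for small $\lambda$. ∎

## Appendix C. Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* We treat the differential equation and the Euler scheme together. Let $n=\lceil N^\kappa\rceil$, $t_j=j/n$ and $\Omega_M=\{\mathbf x:\max_i|x^i|\le M\}$.

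*Step 1: a single step.* Because $s>d/2+3$, the map $(t,x)\mapsto\psi_x\in\mathcal H$ is $C^2$. It is bounded by $C\langle x\rangle$, as are its derivatives up to order two. Also $\|A_\rho^{-1}\|\le1/\lambda\le N$. Differentiating (3) therefore shows that $\mathbf b$ and its derivatives up to order two are bounded by a fixed power of $N$ on $[0,1]\times\Omega_{2N}$. The same holds for $\log\Pi_t(\mathbf x)$, and for the first derivatives of
$$R_t(\mathbf x)=\|r_t[\mathbf x]\|^2_{L^2(\pi_t)}+\rho(\bar h_t)^2 .$$

For $0\le\theta\le1/n$, let $T$ be either the Euler map $\mathrm{id}+\theta\mathbf b_{t_j}$ or the flow map of (2) from $t_j$ to $t_j+\theta$. If $\kappa$ is large, trajectories started in $\Omega_N$ stay in $\Omega_{2N}$ during the step. In both cases
$$T=\mathrm{id}+\theta\mathbf b_{t_j}+O(N^{\kappa_1}\theta^2)\quad\text{in }C^1(\Omega_N),$$
with $\kappa_1$ independent of $\kappa$. For large $\kappa$ we thus have $\|DT-I\|\le1/2$, so $T$ is injective on the convex set $\Omega_N$. Taylor expansion of $\log\Pi$ and $\log\det$ gives, on $\Omega_N$,
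$$\log\frac{\Pi_{t_j}(\mathbf x)}{\Pi_{t_j+\theta}(T\mathbf x)\det DT(\mathbf x)}\le\theta\,\Gamma_{t_j}(\mathbf x)+N^{\kappa_2}\theta^2\le\theta\big(\Gamma_{t_j}(\mathbf x)+1\big).\tag{20}$$
Here $\kappa_2$ is independent of $\kappa$, and we take $\kappa\ge\kappa_2$. Increasing $\kappa$ if necessary, we also have
$$|R_{t_j+\theta}(T\mathbf x)-R_{t_j}(\mathbf x)|\le1/N\le\varepsilon^2 .\tag{21}$$

*Step 2: induction.* Put $\delta_t=e^{C_*t}\varepsilon^2$, which lies in $[\varepsilon^2,L\varepsilon^2]$ for small $\lambda$. Let $E_j$ be the event that the trajectory exists up to $t_j$ and that $\mathbf X_{t_i}\in\mathcal G_{t_i}(\delta_{t_i})$ for all $i\le j$. On $E_j$ with $j<n$, Step 1 continues the trajectory to $t_{j+1}$. We claim that
$$\mathbb P\big(E_j\cap\{\mathbf X_t\in U\}\big)\le e^{N(\delta_t-\delta_0)+t}\,\Pi_t(U),\qquad t\in[t_j,t_{j+1}].\tag{22}$$
At $t=t_j$ this follows from the previous step of the induction, or from $\mathbf X_0\sim\Pi_0$ when $j=0$. On $\mathcal G_{t_j}(\delta_{t_j})$, Proposition 1 bounds the right-hand side of (20) by
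$$\theta(C_*N\delta_{t_j}+1)\le N(\delta_{t_j+\theta}-\delta_{t_j})+\theta .$$
The change of variables formula now gives (22) at $t=t_j+\theta$.

*Step 3: conclusion.* In (22), take $t=t_{j+1}$ and $U=\mathcal G_t(\delta_t)^c$. This gives $\mathbb P(E_j\setminus E_{j+1})\le6e^{1-N\varepsilon^2}$, and the same bound holds for $\mathbb P(E_0^c)$. With $E=E_n$,
$$\mathbb P(E^c)\le6(n+1)e^{1-N\varepsilon^2}\le e^{-N\varepsilon^2/2},$$
because $N\varepsilon^2\ge N^{(d+2)/(2s+d)}$ and $N\ge1/\lambda_0$. The bound (7) follows from (22). The bound (6) follows from Proposition 1 and (21). ∎

*Proof of Corollary 1.* Suppose that $|F(\mathbf x)-F(\mathbf y)|\le\frac1N\sum_i|x^i-y^i|$. Since $\pi_1(e^{a|x|^2})<\infty$, the measure $\pi_1$ satisfies a $T_1$ transport inequality. Its tensorisation [8] gives
$$\Pi_1\big(F>\Pi_1(F)+b\big)\le e^{-cNb^2}\qquad(b>0).$$
Take $b$ to be a large multiple of $\varepsilon$ and use (7). Then $F(\mathbf X_1)\le\Pi_1(F)+C\varepsilon$ with probability at least $1-2e^{-N\varepsilon^2/2}$.

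For part 1, take $F=|\rho(f)-\pi_1(f)|$, whose mean is at most $CN^{-1/2}\le C\varepsilon$.

For part 2, take $F=W_1(\rho,\pi_1)$. When $d\ge3$, we have $w_N\le CN^{-1/d}$ by [9, Theorem 1], since $\pi_1$ has all moments. The density $\pi_1$ is bounded, so any $N$ balls of radius $cN^{-1/d}$ carry at most half of its mass. Every measure supported on $N$ points is therefore at $W_1$-distance at least $cN^{-1/d}/2$ from $\pi_1$. Finally, $s\ge d+4$ and $d\ge3$ imply $(s-1)/(2s+d)>1/d$. Hence $\varepsilon=o(N^{-1/d})$.

For part 3, the law of $\mathbf X_1$ conditioned on $E$ is exchangeable. By (7), its relative entropy with respect to $\Pi_1$ is at most $CN\varepsilon^2$. Relative entropy with respect to a product measure is superadditive over disjoint blocks of coordinates. Using $\lfloor N/j\rfloor$ blocks, we see that the marginal of $j$ particles has relative entropy at most $Cj\varepsilon^2$. The claim follows from Pinsker's inequality and $\mathbb P(E^c)\le\varepsilon$. ∎
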